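# How Large Can the Branching Factor Be? A Sharp Threshold and a Dichotomy for Workflow Satisfiability with Hereditary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karapetyan and Gutin showed that the workflow satisfiability problem (WSP) is fixed-parameter tractable (FPT) if its user-dependent constraints are few and have small branching factors. We determine how far the second condition can be relaxed. We consider tabulated constraints from a *hereditary* language, that is, one closed under renaming and deleting users. The parameter is the number $k$ of steps plus the number $\ell$ of such constraints. Authorisations and user-independent constraints are unrestricted.

For constraints on at most $r$ steps and $n$ users, the threshold is exactly $\lfloor n/r\rfloor$. If the largest branching factor in the language is below it for even one $n$, then WSP is FPT. There is a language that meets it for every $n$ and makes WSP W[1]-hard.

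We also classify all hereditary languages, with no bound on arity. If a language contains two kinds of obstruction, unbounded ladders and unbounded fans, then WSP is W[1]-hard. Otherwise, an algorithm that does not depend on the language solves instances of size $N$ in time $f(k+\ell)N\log N$, for some function $f$ that does.

## 1 Introduction

A workflow divides a business process into steps, and a security policy restricts who may perform them. The *Workflow Satisfiability Problem* (WSP) asks whether the $k$ steps can be assigned to the $n$ available users in accordance with the policy. Usually $k$ is far smaller than $n$, so one looks for fixed-parameter tractable (FPT) algorithms. Whether they exist depends on the types of constraint in the policy.

**Example:** Consider three types of rule for an approval step and an audit step, performed by two different users.

1. The approver has not declared a conflict of interest with the auditor. Conflicts are sparse: for a fixed $t$, no $t$ users have all declared conflicts with the same $t$ others.
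2. The auditor is the approver's designated partner, and no two users have the same partner.
3. The approver and the auditor belong to the same team.

A workflow may contain several rules, each with its own conflicts, partners or teams. We will see that the first two types lead to FPT problems and the third to a W[1]-hard one.

### 1.1 WSP with non-UI constraints

Wang and Li [1] proved that WSP is W[1]-hard with parameter $k$. Cohen et al. [2] showed that it is FPT for *user-independent* (UI) constraints, and Karapetyan et al. [3] gave a practical algorithm for that case. Further FPT cases arise when all constraints refer to one suitably structured hierarchy of users [4], [5].

Gutin and Karapetyan [6], [7] treated arbitrary constraints by replacing each with a choice among several authorisation functions. The number of choices is the *branching factor*. If $\ell$ constraints have branching factor at most $m$ and the rest have branching factor 1, their algorithm runs in time $O^*(m^\ell 2^{k\log k})$ [7, Theorem 1]. With parameter $k+\ell$, this is an FPT bound when $m=n^{o(1)}$, but not when $m$ is a power of $n$. All three rules above can have branching factor $n^{\Omega(1)}$.

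### 1.2 Related classifications

Jonsson et al. [8] study constraint satisfaction with few variables and a large domain. Their constraints come from a finite base language through unary maps, and the number of constraints is not a parameter. They obtain dichotomies for unrestricted maps, for one-hot maps, and for binary languages with monotone maps.

Two other papers are close to ours in method. Fabiański et al. [9] design algorithms that collect representatives in rounds and stop when long semi-ladders are absent. Our Theorem 2(a) adapts their idea. Braunfeld and Laskowski [10] determine which relations remain model-theoretically tame when permuted copies are overlaid. Our fans are a one-sided version, for tuples, of the configuration in their Corollary 3.4, and our reduction also overlays permuted copies. Their setting allows negation and WSP does not, so the boundary is different.

### 1.3 This work

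We study constraint languages closed under renaming and deleting users. Informally, a type of rule remains available when staff are replaced or leave. Non-UI constraints are given as tables, and the parameter is $k+\ell$. In this setting, our contributions are as follows.

- **A sharp threshold.** For arity at most $r$, WSP is FPT if, for some $n$, all constraints on at most $n$ users have branching factor below $\lfloor n/r\rfloor$. With equality it can be W[1]-hard (Theorem 2).
- **A dichotomy.** Every such language is either W[1]-hard or solved in near-linear FPT time by one fixed algorithm (Theorem 3). In the hard case, the Exponential Time Hypothesis (ETH) implies that the exponent of exhaustive search is optimal up to a logarithmic factor (Theorem 1).
- **Extremal examples.** A tractable language can have branching factor $n^{r-1-\varepsilon}$, although none exceeds $n^{r-1}$. Also, the union of two tractable languages can be hard (Section 7).

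## 2 Parametrised complexity and combinatorial tools

We call an algorithm FPT if it runs in time $f(\kappa)N^{O(1)}$, where $N$ is the input size and $\kappa$ the parameter; see [11] for background. All our functions $f$ are computable when the language has bounded arity. The notation $O^*$ hides factors polynomial in $N$, and $[q]=\{1,\dots,q\}$. We use four known results.

**Partitioned Subgraph Isomorphism.** The input is a graph $J$ with $e$ edges and no isolated vertices, disjoint sets $V_x$ for $x\in V(J)$, and relations $E_{xy}\subseteq V_x\times V_y$ for $xy\in E(J)$. One element must be chosen from each $V_x$ so that all the relations hold. This problem is W[1]-hard with parameter $e$. Under ETH it has no $f(e)N^{o(e/\log e)}$ algorithm, for any $f$ [12].

**Perfect hashing** [13]. For an $n$-set $U$, one can construct in time $O^*(2^{O(k)})$ a family of maps $U\to[k]$ such that each $k$-subset of $U$ is mapped injectively by one of them.

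**Sunflower lemma** [14]. Let $p\ge2$. Among more than $k!(p-1)^k$ distinct sets of equal size at most $k$, there are $p$ whose pairwise intersections all equal one set, called the *core*.

**Ramsey's theorem** [15], in the following standard form. Given $a,b,h$, one can compute $L$ such that, for every $b$-colouring of $[L]^a$, there is $H\subseteq[L]$ of size $h$ for which the colour of a tuple in $H^a$ depends only on its *order type*. The order type records which entries are smaller than, or equal to, which others.

## 3 WSP and the branching factor

### 3.1 Hereditary languages

An instance has a set $S$ of $k$ steps, a set $U$ of users, an authorisation list $A(s)\subseteq U$ for each step, and constraints. A plan $\pi:S\to U$ is *valid* if $\pi(s)\in A(s)$ for all $s$ and $\pi$ satisfies all constraints.

The *pattern* of a plan or tuple partitions its steps or positions into blocks receiving the same user. A constraint is UI if its satisfaction depends only on the pattern. We assume that it can be evaluated on a pattern in time polynomial in $k$.

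A *tabulated* constraint consists of distinct steps $s_1,\dots,s_r$ and a relation $R\subseteq U^r$, given as a list of tuples. It requires $(\pi(s_1),\dots,\pi(s_r))\in R$. The input size $N$ includes these lists. For bounded $r$, any constraint checkable in polynomial time can be tabulated in polynomial time.

A *language* $\Gamma$ is a set of finite relations. It is *hereditary* if it is closed under injective renaming of users and under deleting a user, meaning deleting all tuples that contain that user. Instances of $\mathrm{WSP}(\Gamma)$ have arbitrary authorisations, any number of UI constraints, and $\ell$ tabulated constraints whose relations are promised to lie in $\Gamma$. The parameter is always $k+\ell$.

A *box* is a product $A_1\times\dots\times A_r$ of sets of users. The *branching factor* $m(R)$ is the least $m$ with the following property: for each pattern $p$ there are at most $m$ boxes such that a tuple with pattern $p$ lies in $R$ if and only if it lies in one of them. This is the definition of [7] for a workflow whose steps form the scope of the constraint. Let $m_\Gamma(n)$ be the largest $m(R)$ over relations $R\in\Gamma$ in which at most $n$ users occur.

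The *contraction* of $R$ by a pattern $p$ consists of the tuples of $R$ with pattern $p$, with one position kept from each block. Its tuples therefore have distinct entries.

For each pattern of $S$ satisfying the UI constraints, we form a *contracted instance*. Its steps are the blocks, the list of a block is the intersection of the lists of its members, and each table is replaced by the corresponding contraction. A *solution* of a contracted instance is an injective valid plan. There are at most $2^{k\log k}$ contracted instances, and the original instance is satisfiable exactly when one of them has a solution.

### 3.2 Ladders and fans

Let $Q$ be a contraction, with its positions in any order. In both definitions below, $z$ is a possibly empty tuple, and all the users listed are distinct.

A **ladder of order $q$** consists of $z$ and users $u^a_i$, for $a\in[h]$ and $i\in[q]$, where $h\ge 2$, such that
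$$
(z,u^1_{i_1},\dots,u^h_{i_h})\ 
\begin{cases}
\in Q&\text{if } i_1=\dots=i_h,\\
\notin Q&\text{if } i_1<\max(i_2,\dots,i_h).
\end{cases}
$$

A **fan of order $q$** consists of $z$ and non-empty tuples $v_i$ and $w_{i,j}$, for $i,j\in[q]$, such that
$$
(z,v_{i'},w_{i,j})\ 
\begin{cases}
\in Q&\text{if } i'=i,\\
\notin Q&\text{if } i'<i.
\end{cases}
$$

Nothing is required in the remaining cases. We say that $\Gamma$ has *unbounded ladders* if, for some fixed $r$, contractions of its $r$-ary relations contain ladders of every order. *Unbounded fans* are defined likewise.

A *fooling set* is a set of tuples of $Q$ in which any two can be mixed, position by position, into a tuple of distinct users that is not in $Q$. A ladder of order $q$ gives a fooling set of size $q$, namely the tuples $(z,u^1_i,\dots,u^h_i)$. So does a fan, through the tuples $(z,v_i,w_{i,1})$.

**Lemma 1.** *Let $\Gamma$ be hereditary. If a contraction of some $R\in\Gamma$ of arity at most $r$ has a fooling set of size $q$, then $m_\Gamma(n)\ge q$ for all $n\ge rq$.*

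*Proof.* Let $p$ be the pattern of the contraction. Delete all users outside the fooling set, leaving at most $rq$, and regard its members as tuples of $R$ with pattern $p$. A box containing two of them also contains their mixture, which has pattern $p$ and is not in $R$. Hence $p$ needs at least $q$ boxes. ∎

## 4 Constraints that make WSP hard

We first show that large ladders and fans can be constructed efficiently, with no computability assumption on $\Gamma$.

**Lemma 2.** *If a hereditary language $\Gamma$ has unbounded ladders, then one can compute, in time polynomial in $q$, a relation of $\Gamma$ of fixed arity and a ladder of order $q$ in one of its contractions. The same holds for fans.*

*Proof.* By the pigeonhole principle, we may take configurations of all orders with the same arity $r$, the same pattern, and the same roles for the positions. Take one of very large order, in a contraction of $R\in\Gamma$, and delete all users outside it.

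Name each remaining user by a triple $(a,i,j)$, consisting of its position and its indices. Indices that the user does not have are ignored, so a user may have several names. Colour $(i_1,j_1,\dots,i_r,j_r)$ by the set of all $(a_1,\dots,a_r)$ for which the users named $(a_1,i_1,j_1),\dots,(a_r,i_r,j_r)$ form a tuple of $R$.

Ramsey's theorem gives a set of $q$ indices on which the colour depends only on the order type. Keep only the users named by these indices, and renumber the indices in increasing order. We obtain a relation of $\Gamma$ that carries a configuration of order $q$ and is described by a map from order types to colours.

There are finitely many such maps. One of them therefore works for infinitely many $q$ and, by deleting users, for every $q$. The algorithm stores this map and uses it to list the tuples. ∎

Let $s,s'$ be steps with disjoint non-empty lists. A *gadget* for $E\subseteq A(s)\times A(s')$ is a collection of new steps, users and constraints such that an authorised assignment to $s,s'$ extends validly to the new steps exactly when it belongs to $E$.

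**Lemma 3.** *Let $\Gamma$ be hereditary, with unbounded ladders and unbounded fans. Every non-empty $E\subseteq A(s)\times A(s')$ has a polynomial-time constructible gadget with $O(1)$ steps and constraints, each constraint being UI or from $\Gamma$.*

*Proof.* We can impose a contraction on steps with pairwise disjoint lists. For each discarded position, add a step with the same list as the step representing its block, and use a UI constraint to give both the same user. Then impose the original relation. We build the gadget in three stages.

*Bijections.* Let $A(s)=\{a_1,\dots,a_q\}$, and let $E$ be the graph of a bijection $\beta:A(s)\to A(s')$. Rename a ladder of order $q$ so that $u^1_i=a_i$, $u^2_i=\beta(a_i)$, and all its other users are new. Put $s$ and $s'$ in these two positions. Put a new step in every other position, authorised for the users that the ladder has there.

Impose the relation, and also its copy under the renaming $u^a_i\mapsto u^a_{q+1-i}$. Both accept when $i_1=\dots=i_h$. Otherwise $i_1<\max(i_2,\dots,i_h)$ or $i_1>\min(i_2,\dots,i_h)$, and one of them rejects.

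*Functions.* Let $E$ be the graph of $\varphi:A(s)\to A(s')$. Write $A(s')=\{b_1,\dots,b_d\}$ and $\varphi^{-1}(b_i)=\{a_{i,1},\dots,a_{i,n_i}\}$. On new steps and new users, impose a contraction with a fan of order $\max(|A(s)|,d)$. Then:

- authorise each step of $z$ only for its own entry;
- authorise each step of the $v$-part for its entries in $v_1,\dots,v_d$, and tie it to $s'$ by the bijection matching $v_i$ with $b_i$;
- authorise each step of the $w$-part for its entries in the $w_{i,j}$ with $i\le d$ and $j\le n_i$, and tie it to $s$ by the bijection matching $w_{i,j}$ with $a_{i,j}$.

This accepts $(a_{i,j},b_{i'})$ when $i'=i$ and rejects it when $i'<i$. A second copy, with the numbering of $A(s')$ reversed, accepts it when $i'=i$ and rejects it when $i'>i$.

*Arbitrary relations.* Add a step with one new authorised user for each pair in $E$. Join it to $s$ and $s'$ by gadgets for the two projections. ∎

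**Theorem 1.** *If a hereditary language $\Gamma$ has unbounded ladders and unbounded fans, then $\mathrm{WSP}(\Gamma)$ is W[1]-hard. Under ETH it has no $f(\kappa)N^{o(\kappa/\log\kappa)}$ algorithm, where $\kappa=k+\ell$.*

*Proof.* Take an instance of Partitioned Subgraph Isomorphism. We may assume that every $E_{xy}$ is non-empty. Create a step with list $V_x$ for each vertex $x$, and a gadget for each $E_{xy}$. The resulting instance is equivalent, has polynomial size, and satisfies $k+\ell=O(e)$. ∎

## 5 The threshold for the branching factor

**Theorem 2.** *Let $r\ge2$.*

*(a) Let $\Gamma$ be a hereditary language of arity at most $r$. Suppose that $m_\Gamma(n_0)<\lfloor n_0/r\rfloor$ for some $n_0$, and put $t=\lfloor n_0/r\rfloor$. Then $\mathrm{WSP}(\Gamma)$ can be solved in time*
$$O^*\big((\ell+1)^{rt\ell}\,2^{O(k\log k)}\big).$$

*(b) There is a hereditary language $\Gamma$ of arity $r$ with $m_\Gamma(n)=\lfloor n/r\rfloor$ for every $n$, for which $\mathrm{WSP}(\Gamma)$ is W[1]-hard.*

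*Proof.* (a) By Lemma 1, no contraction has a fooling set of size $t$. Consider a contracted instance. Try every map in a perfect hash family and every bijection between colours and steps, restricting each list to its own colour. At a cost of $O^*(2^{O(k\log k)})$, we may thus assume that the lists are pairwise disjoint.

Fix a step $x$, and let $C_x$ be the set of constraints involving it. A *context* of $c\in C_x$ is an authorised assignment to the other steps of $c$. It *rejects* $u\in A(x)$ if adding $x\mapsto u$ violates $c$.

We build a tree whose nodes hold a sequence $K_c$ of users for each $c\in C_x$. At the root all sequences are empty. A user $u\in A(x)$ is *live* at a node if every $c\in C_x$ has a context that rejects all users of $K_c$ but does not reject $u$. This can be tested by scanning the tables. A node with no live user is a leaf. At any other node, *mark* one live user $u$ and create, for each $c\in C_x$, a child in which $u$ is appended to $K_c$.

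Suppose that some $K_c$ reaches length $t$, with users $u_1,\dots,u_t$. Let $b_j$ be the context of $c$ that showed $u_j$ to be live. Then $(u_j,b_j)$ satisfies $c$, whereas $(u_i,b_j)$ violates it for $i<j$. The lists are disjoint, so this is a fooling set of size $t$, a contradiction. Hence the tree has depth at most $t|C_x|$ and at most $(\ell+1)^{t|C_x|}$ nodes.

Given a solution $\pi$, descend from the root, maintaining that the context given by $\pi$ for each $c$ rejects all of $K_c$. At such a node $\pi(x)$ is live, so some user $u$ is marked there. If the context given by $\pi$ for some $c$ rejects $u$, move to the child for $c$. Otherwise, replacing $\pi(x)$ by $u$ gives a solution. The tree is finite, so the latter eventually happens.

Doing this for each step in turn gives a solution in which every step has one of its marked users. Since $\sum_x|C_x|\le r\ell$, there are at most $(\ell+1)^{rt\ell}$ such plans to check.

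(b) For any disjoint sets $U_1,\dots,U_d$, let $\Gamma$ contain the relation of all $r$-tuples of distinct users from a common $U_i$. This is the Wang–Li constraint of [7] combined with separation of duty. The language is hereditary.

Only sets with at least $r$ users contribute tuples, and the boxes $U_i^r$ for those sets suffice. Hence $m_\Gamma(n)\le\lfloor n/r\rfloor$.

Choosing $u^1_i,\dots,u^r_i$ from $U_i$ gives ladders of every order, so equality holds by Lemma 1. Choosing a single user $v_i$ and disjoint $(r-1)$-tuples $w_{i,j}$ of other users from $U_i$ gives fans of every order. Now apply Theorem 1. ∎

**Remark 1.** Unless FPT = W[1], neither standing assumption can be dropped from (a). Adding polynomially many unauthorised users to one team of each constraint in (b) preserves hardness and brings the branching factors below $n^\varepsilon$. So the bound must also hold after users are deleted. Moreover, $\ell$ must be part of the parameter. The constraint "if $s$ is assigned to $u$, then $s'$ is assigned to a neighbour of $u$" has branching factor at most 2, and $k^2n$ such constraints express $k$-Clique.

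## 6 Handling constraints beyond the threshold

We now prove the converse of Theorem 1. It rests on the following lemma, which makes no assumption about the constraints.

**Lemma 4.** *There is a computable function $g$ with the following property. Given a contracted instance and $q\ge2$, one can compute, in time $g(k,\ell,q)N\log N$, a set $M$ of at most $g(k,\ell,q)$ users such that, if the instance has a solution, then*

- *it has a solution using only users of $M$, or*
- *$M$ contains both a ladder and a fan of order $q$, each in some relation of the instance.*

Sections 6.1–6.3 prove the lemma. The argument borrows two ideas from stability theory: repeatedly realising a type over the earlier choices, and the symmetry of independence. No model theory is assumed.

### 6.1 Collecting representative users

Let $X$ be the set of steps, and treat each authorisation list as a unary constraint. There are then at most $k+\ell$ constraints $c$. Each has a scope $X_c$ and a set $Q_c$ of permitted injective maps $X_c\to U$. An *assignment* is an injective map $a:Y\to U$ with $Y\subseteq X$.

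We construct sets $\emptyset=M_0\subseteq M_1\subseteq\cdots$ and graphs $G_0\subseteq G_1\subseteq\cdots$ on $U$, where $G_0$ has no edges. Let $\Delta_i$ be the maximum degree of $G_i$. Informally, an edge joins two users each of which leaves few choices for the other.

The *$i$-type* of an assignment $a:Y\to U$ records:

- **(T1)** the set $Y$, which steps are mapped into $M_i$, and their users;
- **(T2)** the pairs $x,y\in Y$ for which $a(x)a(y)$ is an edge of $G_i$;
- **(T3)** for every $c$, every $Z\subseteq X_c\cap Y$ and every $b:X_c\setminus Z\to M_i$, whether $a|_Z\cup b\in Q_c$.

If two assignments have the same $i$-type, so do their restrictions to any set of steps.

An assignment $a:Y\to U$ is an *$i$-fragment* if there is a constraint $c$ such that $X_c\subseteq Y$, $a|_{X_c}\in Q_c$, and every user of $a(Y)$ is within distance $k$ of $a(X_c)$ in $G_i$.

**Round $i$.** Put $d_i=(k!)^2\big(k!(q+\Delta_i)\big)^k$. Start with $M_{i+1}=M_i$ and $G_{i+1}=G_i$. Group the $i$-fragments by $i$-type, and do the following for each class $\mathcal F$, with domain $Y$.

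1. Add the users of one member of $\mathcal F$ to $M_{i+1}$.
2. For each pair of distinct steps $x,y\in Y$, test whether $\mathcal F$ has $d_i+1$ members that agree on one of $x,y$ and differ pairwise on the other. If so, add the users of $d_i+1$ such members to $M_{i+1}$. If not, add all the edges $a(x)a(y)$, for $a\in\mathcal F$, to $G_{i+1}$.

We run rounds $0,\dots,T-1$ and return $M=M_T$. Here $T=(k^2+1)(L+1)$, and $L=L(k,\ell,q)$ is chosen in Section 6.2.

Each class and pair raises the maximum degree by at most $2d_i$. By induction, $|M_i|$, $\Delta_i$ and the number of $i$-types are bounded by computable functions of $k,\ell,q,i$. So is the number of fragments extending a given tuple of a table. Fragments can be listed by searching $G_i$, types computed by binary search in the tables, and the classes and tests handled by sorting. This gives the stated bounds on time and size.

### 6.2 Copies of a solution

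Fix a solution $\pi$. Consider the set of steps $x$ with $\pi(x)\in M_i$, and the set of pairs $x,y$ with $\pi(x)\pi(y)\in E(G_i)$. Both only grow, so they change in at most $k+\binom k2\le k^2$ rounds. Hence there is an interval $I$ of $L$ rounds, none of which changes either set.

Call a step *fixed* if its user lies in $M_i$ for $i\in I$, and *free* otherwise. Join two free steps if their users are adjacent in $G_i$ for $i\in I$, and call the components of this graph *groups*. Let $Y_c$ be the union of $X_c$ and the groups meeting it. Then $\pi|_{Y_c}$ is an $i$-fragment for every $i\in I$.

An *$i$-copy on $Y$* is an assignment $Y\to M_{i+1}$ with the same $i$-type as $\pi|_Y$. By (T1), it agrees with $\pi$ on fixed steps and maps free steps into $M_{i+1}\setminus M_i$. In particular, copies from different rounds use different users on free steps.

For each $c$ and $i\in I$, instruction 1 supplies an $i$-copy $a^c_i$ on $Y_c$. By (T3), it satisfies $c$. Instruction 2 supplies the following.

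**Claim 1.** *Let $x,y\in X_c$ be free steps in different groups, and let $i\in I$. There are $i$-copies $e_{i,1},\dots,e_{i,q}$ on $Y_c$ and a set $K_i\subseteq Y_c$ such that the copies agree on $K_i$ and use pairwise disjoint sets of users outside $K_i$. The set $K_i$ contains exactly one of $x,y$ and splits no group.*

*Proof.* The pair $\pi(x)\pi(y)$ is not an edge of $G_{i+1}$. Therefore instruction 2 stored $d_i+1$ members of the class of $\pi|_{Y_c}$ that agree on one of $x,y$ and differ pairwise on the other.

Put $q'=q+\Delta_i$. At most $k!$ of these members have the same image, so they have more than $k!(k!q')^k$ distinct images. The sunflower lemma gives $k!q'$ members whose images pairwise intersect in a common core. The core users can be placed on steps in at most $k!$ ways, so $q'$ of these members place them in the same way.

Let $K_i$ be the set of steps receiving the core users. The $q'$ members agree on $K_i$ and use disjoint sets of users elsewhere. It follows that $K_i$ contains exactly one of $x,y$.

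If $K_i$ split a group, a step inside $K_i$ would be joined to a step outside it. By (T2), the common user of the first step would have $q'>\Delta_i$ neighbours in $G_i$, which is impossible. Keep any $q$ of the members. ∎

A *track* is either a sequence $(a^c_i)_{i\in I}$, or a sequence $(e_{i,j})_{i\in I}$ obtained from Claim 1 for some $c,x,y,j$. There are at most $(k+\ell)(1+k^2q)$ tracks.

Colour each $(i_1,\dots,i_k)\in I^k$ with two pieces of information.

- Record the sets $K_{i_1}$ for all $c,x,y$.
- For each $c$, consider every way of giving each free step of $X_c$ a track defined on it and an index $\mu\in[k]$. Assign the step the user that its track provides in round $i_\mu$, and use $\pi$ on fixed steps. Record whether the resulting map is in $Q_c$.

The number of colours is bounded in terms of $k,\ell,q$, independently of $L$. We can therefore choose $L$ so that Ramsey's theorem yields a set $H\subseteq I$ of size $k+q(q+1)$. From now on we use only rounds in $H$. For given $c,x,y$, the set $K_i$ is the same for all $i\in H$, because constant tuples have the same order type.

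### 6.3 Assembling a solution

Fix a constraint $c$ whose set $F$ of free steps is non-empty, and let $P$ be a partition of $F$. An *assembly* of $P$ is obtained as follows. Choose for each block a track defined on it and a round in $H$, with distinct rounds for distinct blocks. Assign each block by the chosen copy, and use $\pi$ on the fixed steps of $X_c$.

An assembly is an injective map $X_c\to M$, and we call it *accepted* if it lies in $Q_c$. By the choice of $H$, acceptance depends only on the tracks and on the relative order of the rounds. Call $P$ *good* if some assembly of $P$ is accepted. The track $(a^c_i)$ shows that $\{F\}$ is good.

**Claim 2.** *Suppose that $M$ contains no fan of order $q$, or that $M$ contains no ladder of order $q$ and all blocks of $P$ are singletons. If $P$ is good, then every assembly of $P$ is accepted.*

*Proof.* First fix the tracks, and suppose that the order of the rounds affects acceptance. Then swapping two adjacent blocks $B,B'$ changes the answer. Say the assembly is accepted when $B$ is later than $B'$, and rejected when it is earlier.

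Fix the rounds of the other blocks in the required order, leaving $q(q+1)$ consecutive members of $H$ for $B$ and $B'$. Number these members $1,\dots,q(q+1)$. Let $v_i$ be the users given to $B$ by member $i(q+1)$, and $w_{i,j}$ the users given to $B'$ by member $(i-1)(q+1)+j$. Let $z$ be the users on the remaining steps of $X_c$.

Then $v_{i'}$ is later than $w_{i,j}$ if $i'=i$, and earlier if $i'<i$. So we have a fan of order $q$. If $B$ and $B'$ are singletons, then $z$, the $v_i$ and the $w_{i,1}$ also form a ladder of order $q$. Either hypothesis is contradicted. Thus, for every choice of tracks, the order is irrelevant.

To change the track of a block $B$, first reorder the rounds so that its round $i$ is the latest. All users outside $B$ then lie in $M_i$. The old and new copies have the same $i$-type on $B$, so acceptance is unchanged by (T3). Changing the tracks one at a time proves the claim. ∎

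**Claim 3.** *If $M$ contains no ladder of order $q$, then the partition of $F$ into singletons is good.*

*Proof.* Take a good partition $P$ with the most blocks, and an accepted assembly of it. Suppose that $P$ has a block $B=\{x_1,\dots,x_h\}$ with $h\ge2$. Move the rounds, preserving their order, so that $B$ can range over $q$ consecutive members of $H$. Fix the other blocks, and let $z$ be the users on $X_c\setminus B$.

Let $u^a_i$ be the user that the track of $B$ gives to $x_a$ in the $i$th of these rounds. If $i_1=\dots=i_h$, the tuple $(z,u^1_{i_1},\dots,u^h_{i_h})$ is accepted. Otherwise it is an assembly of a proper refinement of $P$, and so is rejected. This is a ladder of order $q$, a contradiction. ∎

**Claim 4.** *If $M$ contains no fan of order $q$, then the partition of $F$ induced by the groups is good.*

*Proof.* Among the good partitions that never separate two steps of one group, take $P$ with the most blocks. Suppose that a block $B$ contains steps $x,y$ from different groups. Take the copies $e_{i,j}$ and the set $K=K_i$ of Claim 1. Replacing $B$ by $B\cap K$ and $B\setminus K$ gives a partition $P'$ with more blocks that still separates no two steps of one group. Hence $P'$ is not good.

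Fix tracks and distinct rounds for the other blocks, and let $z$ be the users on $X_c\setminus B$. For $q$ further rounds $i\in H$ and for $j\in[q]$, put
$$v_i=e_{i,1}|_{B\cap K},\qquad w_{i,j}=e_{i,j}|_{B\setminus K}.$$
All the users involved are distinct. The copies of one round agree on $K$, so $(z,v_i,w_{i,j})$ is an assembly of $P$, and it is accepted by Claim 2. For $i'\ne i$, the tuple $(z,v_{i'},w_{i,j})$ is an assembly of $P'$, and so is rejected. This is a fan of order $q$, a contradiction. ∎

*Proof of Lemma 4.* If $M$ contains both configurations, we are done. If it contains no ladder of order $q$, partition all free steps into singletons. Otherwise it contains no fan of order $q$, and we partition the free steps into groups.

Each part has a track defined on it, namely $(a^c_i)$ where $c$ is the authorisation of one of its steps. Assign the parts by these tracks in distinct rounds of $H$, and use $\pi$ on fixed steps. This gives an injective plan with users in $M$.

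On a scope without free steps, the plan agrees with $\pi$. On any other scope it is an assembly of a good partition, by Claim 3 or Claim 4, and so it is accepted by Claim 2. Hence the plan is a solution. ∎

### 6.4 The dichotomy

**Algorithm 1.** For each contracted instance, and for $q=2,3,\dots$ in turn:

1. Compute the set $M$ of Lemma 4.
2. If $M$ contains a solution, return the corresponding plan.
3. If $M$ lacks a ladder of order $q$ or lacks a fan of order $q$, move to the next contracted instance.

If no contracted instance remains, return UNSAT.

**Theorem 3.** *Algorithm 1 is correct on every instance with UI and tabulated constraints. Let $\Gamma$ be any hereditary language.*

*(a) If $\Gamma$ has both unbounded ladders and unbounded fans, then $\mathrm{WSP}(\Gamma)$ is W[1]-hard.*

*(b) Otherwise, Algorithm 1 solves $\mathrm{WSP}(\Gamma)$ in time $f_\Gamma(k+\ell)N\log N$ for some function $f_\Gamma$, which is computable if $\Gamma$ has bounded arity.*

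*Proof.* By Lemma 4, only contracted instances without solutions are discarded. The loop stops once $q>|U|$, if not earlier. This proves correctness, and (a) is Theorem 1.

For (b), every relation in an instance has arity at most $k$. Hence there is a number $q_\Gamma(k)$ such that ladders of that order, or fans of that order, are absent from all their contractions. The loop stops by $q=q_\Gamma(k)$. The exhaustive searches inside $M$ need a number of table look-ups bounded in terms of $k,\ell,q$. If the arity is bounded, $q_\Gamma$ can be taken to be constant. ∎

**Remark 2.** Constraints supplied as authorisation families, as in [7], can be added to Theorem 2(a) and Theorem 3(b). Absorb them first, and then run our algorithm for each pattern and each resulting authorisation function.

## 7 Examples of tractable non-UI constraints

Every $r$-ary relation on $n$ users has branching factor at most $n^{r-1}$: use one box for each choice of the first $r-1$ entries. Tractable languages come close to this bound.

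**Proposition 1.** *For all $r\ge2$ and $\varepsilon>0$, there is a hereditary language $\Gamma$ of arity $r$ without unbounded ladders such that $m_\Gamma(n)\ge n^{r-1-\varepsilon}$ for all large $n$. For $r=2$, it also satisfies $m_\Gamma(n)=o(n)$.*

*Proof.* Put $\delta=\varepsilon/2$ and choose $t$ with $\delta t^2>2t+r$. A *hole* in $R$ consists of $2t+r-2$ distinct users occurring in $R$, with $t$ choices for each of two positions and one for every other position, such that none of the $t^2$ resulting tuples is in $R$.

Let $\Gamma$ consist of all $r$-ary relations that have no hole and whose tuples have distinct entries. It is hereditary. A ladder of order $2t$ would give a hole, by taking $i_1\le t<i_2$ and fixing the other indices.

On $n$ users, form $R$ by omitting each tuple of distinct users independently with probability $n^{-\delta}$. Fix disjoint sets $V_1,\dots,V_r$ of size $\lfloor n/r\rfloor$, and let $V$ be their product. Each of the following holds with probability $1-o(1)$.

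- There is no hole, since the expected number is at most $r^2n^{2t+r-2-\delta t^2}$.
- At least half of $V$ lies in $R$, by Markov's inequality.
- Every box inside $V\cap R$ has fewer than $n^{1+\delta}$ tuples. Indeed, $V$ contains at most $2^n$ boxes, and a box with at least $n^{1+\delta}$ tuples lies in $R$ with probability at most $\mathrm{e}^{-n}$.

Take $R$ with all three properties. Any box used for the all-distinct pattern meets $V$ in a box inside $R$. Hence $m(R)\ge |V|/(2n^{1+\delta})\ge n^{r-1-\varepsilon}$ for large $n$.

Now let $r=2$, and take any $R\in\Gamma$ on $n$ users. Its omitted pairs of distinct users form a $K_{t,t}$-free bipartite graph, which has $O(n^{2-1/t})$ edges [16]. Put $d=\lceil n^{1-1/(2t)}\rceil$. Only $O(d)$ users are the first entry of more than $d$ omitted pairs, and we give each of them its own box.

For the rest we follow Alon [17]. Choose a set $B$ by including each user independently with probability $1/(d+1)$, and let $A$ be the set of users with no omitted pair into $B$. The box $A\times B$ contains no omitted pair. It contains any given remaining pair of $R$ with probability at least $1/(\mathrm{e}(d+1))$. Thus $O(d\log n)=o(n)$ boxes suffice. ∎

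For $r=2$, this is the first rule of the introductory example. So Theorem 2(a) covers languages for which the factor $m^\ell$ of [7] is as large as $n^{(1-\varepsilon)\ell}$. The third rule is the hard language of Theorem 2(b). The second appears in the next proof, which also shows that neither obstruction can be omitted from Theorem 3.

**Proposition 2.** *There are hereditary languages $\Gamma_1,\Gamma_2$ such that $\mathrm{WSP}(\Gamma_1)$ and $\mathrm{WSP}(\Gamma_2)$ are FPT, while $\mathrm{WSP}(\Gamma_1\cup\Gamma_2)$ is W[1]-hard.*

*Proof.* Let $\Gamma_1$ consist of the graphs of partial injections. It has unbounded ladders. It has no fan of order 2, because each entry of a pair determines the other.

For a partial injection $\beta$ and a partial function $\varphi$ on a set of users, take all triples $(a,b,c)$ of distinct users satisfying
$$b=\beta(a)\ \Longrightarrow\ c=\varphi(a).$$
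An equation with an undefined side is false. These relations form a hereditary language $\Gamma_2$. It has unbounded fans: take $v_i=(c_i)$ and $w_{i,j}=(a_{i,j},\beta(a_{i,j}))$, with $\varphi(a_{i,j})=c_i$.

A ladder varies at least two positions, and so varies the first or the second. If it has order 3, it contains two rejected triples that differ only in that position. This is impossible, since every rejected triple has $b=\beta(a)$ and $\beta$ is injective. Hence $\Gamma_2$ has no ladder of order 3. All three statements now follow from Theorem 3. ∎

## 8 Conclusions

For hereditary languages of arity at most $r$, with parameter $k+\ell$, the small branching factors required in [7] can be replaced by branching factors below $\lfloor n/r\rfloor$. Unless FPT = W[1], no larger bound guarantees tractability. At and above this threshold the branching factor does not determine the complexity, and hardness occurs precisely when unbounded ladders and unbounded fans are both present.

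The classification lets every constraint choose its relation independently. It therefore does not subsume results in which all constraints share one hierarchy [4], [5]. Our bound on $f_\Gamma$ in Theorem 3 is also very large, and we make no claim that Algorithm 1 is practical. It would be interesting to know whether every tractable language of bounded arity admits a running time like that of Theorem 2(a).
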